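\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RS}{\operatorname{RS}_0}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\title{Closed forms for external information complexity\\ beyond the rectangle bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the prior-free zero-error external information complexity $B(f)$
for an infinite family of total Boolean functions on which neither the rectangle
bound $\RS(f)$ nor the deterministic information complexity $Z(f)$ is tight.
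The functions are pointer-chasing problems built from Steiner systems. In the
simplest case, for every sufficiently large odd $M$,
\[
2^{\RS(f)}=12M+8,\qquad 2^{B(f)}=12M+8\sqrt2,\qquad 2^{Z(f)}=12M+12.
\]
For other members of the family, $2^{B(f)}$ is algebraic of any prescribed prime
degree. A five-message private-coin protocol is optimal among protocols with
arbitrarily many rounds. These functions also satisfy $B(f^{\times t})=tB(f)$ for
every $t$. Their amortized public-coin zero-error communication is therefore known
exactly, and it exceeds the fractional-cover rate. No computer assistance is used.
\end{abstract}

\section{Basic notions and notation}\label{sec:model}

We use the conventions of Wunderlich \cite{Wun}. Protocols exchange bits and use
private coins. A protocol is \emph{fully correct} for $f$ if, on every input, it
terminates almost surely with a transcript that determines the value of $f$.
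On input $(x,y)$, a node $h$ of the protocol tree is reached with probability
$r_h(x)c_h(y)$, where $r_h,c_h$ are nonnegative \emph{likelihood vectors}.
A message of Bob writes $c_h$ as a sum of nonnegative vectors, and every such
decomposition is a possible message. The same holds for Alice and $r_h$.
Nodes that no input reaches are discarded.

\subsection{The complexity measures}
For a prior $\mu$, let $b_\mu(f)$ be the infimum of $I(XY;T)$ over fully correct
protocols, where $XY\sim\mu$ and $T$ is the transcript. Let $z_\mu(f)$ be the
minimum over the deterministic ones. Put
\[
B(f)=\max_\mu b_\mu(f),\qquad Z(f)=\max_\mu z_\mu(f),\qquad
\RS(f)=\max_\mu\min_R\log_2\frac1{\mu(R)},
\]
where $R$ ranges over monochromatic rectangles. The number $2^{\RS(f)}$ is the
fractional cover number, and $\RS(f)\le B(f)\le Z(f)$
\cite[Proposition~3.1]{Wun}.

We write $f^{\times t}$ for the task of computing all $t$ values on $t$ input
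pairs. The least worst-input expected length of a fully correct public-coin
protocol is $R_0^{\rm pub}(f)$. It is at least $B(f)$ \cite[Section~8.1]{Wun}.
These measures are in bits. Within proofs, $I$, $H$ and the relative entropy $D$
are in nats unless stated otherwise.

\subsection{Two standard inequalities}
Let $W_z$ be the transcript law on input $z=(x,y)$. For every prior and every law
$Q$ on transcripts,
\begin{equation}\label{eq:radius}
I(XY;T)\le\max_zD(W_z\Vert Q).
\end{equation}
In the other direction, $I(XY;T)$ is the average of $D(\mu_\tau\Vert\mu)$ over
terminal transcripts $\tau$, where $\mu_\tau$ is the posterior. If $\mu_\tau$ is
supported on $R$, and $q$ is a positive function on $R$ with sum at most one, then
\begin{equation}\label{eq:gibbs}
D(\mu_\tau\Vert\mu)\ge\E_{z\sim\mu_\tau}\ln\frac{q(z)}{\mu(z)}.
\end{equation}
Both inequalities follow from the nonnegativity of relative entropy.

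\subsection{The functions}
A \emph{Steiner system} consists of a set $V$ of $n$ points and a family $\cE$ of
$m$ blocks of a common size $j\ge2$, such that any two distinct points lie in
exactly one block. Each point then lies in $k=(n-1)/(j-1)$ blocks, and $mj=nk$.
We always assume
\[
k>j.
\]
The smallest example is formed by the six edges of $K_4$, with $j=2$ and $k=3$.
We adjoin a dummy point $\bot\notin V$ that lies in no block. Sums over
$u\notin e$ include $\bot$.

Let $M$ be odd and $\Sigma=\{0,1,\dots,M\}$.
\begin{itemize}
\item Alice receives a block $e\in\cE$ and a table $a:\Sigma\to\{0,1\}$ that takes
both values equally often.
\item Bob receives a point $u\in V\cup\{\bot\}$ and a table $b:\cE\to\Sigma$ that
vanishes exactly on the blocks containing $u$.
\end{itemize}
The function is
\begin{equation}\label{eq:f}
f\bigl((e,a),(u,b)\bigr)=a(b(e)).
\end{equation}
Each restriction concerns only one party, so $f$ is a total Boolean function.
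The pair $(e,u)$ is the \emph{type} of the input. A type, or an input of that
type, is \emph{incident} if $u\in e$.

The following constants are used throughout:
\[
s=\frac1k,\qquad s'=\frac{k-1}{k(j-1)},\qquad
g=\bigl(s\,(s')^{j-1}\bigr)^{1/j},\qquad \eps=\frac1{2k^2},\qquad L=\sqrt M.
\]
Since $s+(j-1)s'=1$ and $k>j$, we have $s<g<1/j<s'$. Finally, put
\begin{equation}\label{eq:N}
N=2m(M+jg)=2mM+2n\Bigl(\frac{k-1}{j-1}\Bigr)^{1-1/j}.
\end{equation}

\section{Results and related work}\label{sec:results}

All the exact values of $B$ in \cite{Wun} arise when the rectangle bound meets the
cost of a deterministic protocol. Up to symmetry, there is one $3\times3$ Boolean
matrix $F$ for which this does not happen. For it, \cite{Wun} encloses $B(F)$ in an
interval of length about $0.01$, and asks for a protocol and a lower certificate
that agree. The lower bound proved there for repeated evaluation exceeds the
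fractional-cover rate but stays below $B(F)$.

We close the corresponding two gaps for the functions \eqref{eq:f}.

\begin{theorem}[Exact values]\label{thm:main}
Fix a Steiner system with $k>j$. For every sufficiently large odd $M$,
\[
2^{\RS(f)}=2mM+2n,\qquad
2^{B(f)}=2mM+2n\Bigl(\frac{k-1}{j-1}\Bigr)^{1-1/j}.
\]
One five-message protocol has information cost at most $B(f)$ under every prior.
If also $k<2j$, then
\[
2^{Z(f)}=2mM+2m,
\]
and hence $\RS(f)<B(f)<Z(f)$.
\end{theorem}

\begin{theorem}[Exact direct sum]\label{thm:sum}
Fix a Steiner system with $k>j$. For every sufficiently large odd $M$ and every
$t\ge1$,
\[
B(f^{\times t})=tB(f),\qquad
tB(f)\le R_0^{\rm pub}(f^{\times t})\le tB(f)+O_f(\log(t+1)).
\]
\end{theorem}

\begin{corollary}[Values of high degree]\label{cor:degree}
For every prime $q$ there is a total Boolean function $f$ with
$\RS(f)<B(f)<Z(f)$ for which $2^{B(f)}$ is algebraic of degree $q$ and
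$R_0^{\rm pub}(f^{\times t})/t\to B(f)$.
\end{corollary}
\begin{proof}
The affine plane of order $q$ has $j=q$ and $k=q+1<2j$. By
Theorem~\ref{thm:main}, $2^{B(f)}$ generates the same field as $(q/(q-1))^{1/q}$.
The polynomial $(q-1)x^q-q$ is irreducible by Eisenstein's criterion.
\end{proof}

\begin{table}[htbp]
\centering
\caption{Values for sufficiently large odd $M$.}
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Edges of $K_4$ & Affine plane of order $q$, with $m=q(q+1)$\\
\midrule
$2^{\RS(f)}$ & $12M+8$ & $2mM+2q^2$\\
$2^{B(f)}$ & $12M+8\sqrt2$ & $2mM+2q^2\,(q/(q-1))^{1-1/q}$\\
$2^{Z(f)}$ & $12M+12$ & $2mM+2q(q+1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature}
The closest earlier work is \cite{Wun}. For fixed priors, Ma and Ishwar \cite{MI}
and Braverman, Garg, Pankratov and Weinstein \cite{BGPW} obtained exact formulas
for AND; see also \cite{FHLY}. At the worst prior, however, the external value of
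AND is its rectangle bound $\log_23$. We know of no earlier total Boolean function
with $B(f)>\RS(f)$ for which $B(f)$ has been evaluated exactly.

The fractional-cover bound for repeated tasks is due to Karchmer, Kushilevitz and
Nisan \cite{KKN}. Wunderlich proves the further bound
$B(f^{\times t})\ge t(b_\mu(f)-I_\mu(X;Y))$ \cite[Theorem~8.1]{Wun}. Our hard prior
is correlated, so an exact result requires removing the subtracted term. This
cannot be done for arbitrary functions and priors, by the separation of Braverman
and Minzer \cite{BM}.

Several of our tools are known. The randomized stopping message is modeled on the
AND protocol of \cite{BGPW}. Applying \eqref{eq:gibbs} with weights that sum to at
most one on every rectangle is the dual form of K\"orner's entropy \cite{CKLMS}.
Subdivision of a signal appears in \cite[Section~3.3]{BS}, and conditional bounds
at a transcript cut in \cite[Appendix~F]{Wun}. The embedding of one copy into many
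is that of Braverman and Rao \cite{BR}. Its use for transcripts that leave the
inputs conditionally independent is close to Tyagi's treatment of interactive
common information \cite{Tya}. The communication upper bound uses the sampling
lemma of \cite{HJMR}.

\subsection{Contribution and limitations}
The new ingredients are the functions and the lower-bound argument. We stop an
arbitrary protocol when Bob's messages have first changed the likelihood of some
point $p$, relative to $\bot$, by a fixed small amount. This change is expensive on
every block that misses $p$. On the blocks through $p$, we bound the rest of the
protocol by rectangle weights adapted to $p$. The design property shows that all
these bounds dominate one linear form, whose expectation is zero.

The matrices are large, and we do not compute the threshold for $M$. For a fixed
Steiner system, the one-copy gaps in Theorem~\ref{thm:main} are of order $1/M$
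bits. The contribution is thus the exact evaluation, not the size of a separation.
We do not determine $B(F)$.

\paragraph{Organization.}
Section~\ref{sec:upper} gives the protocol. Section~\ref{sec:rect} describes the
monochromatic rectangles and evaluates $\RS(f)$. Section~\ref{sec:lower} proves
the matching lower bound, and Section~\ref{sec:sum} treats repeated evaluation.
The deterministic value is computed in Appendix~\ref{app:det}.

\section{A five-message protocol and its information radius}\label{sec:upper}

Put $\rho=s/s'<1$, so that $1/s'=\rho+j-1$. The protocol is as follows.
\begin{enumerate}
\item Alice announces a uniformly random point $v$ of her block $e$.
\item If $u=v$, Bob says \emph{stop} with probability $1-\rho$. In all other cases
he says \emph{continue}.
\item After \emph{continue}, Alice announces $e$.
\item After \emph{continue}, Bob announces $b(e)$.
\item Alice announces $a(b(e))$.
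\end{enumerate}
After \emph{stop}, Alice knows that $b(e)=0$. The protocol is therefore fully
correct.

\begin{proposition}\label{prop:upper}
There is a transcript law $Q$ with $D(W_z\Vert Q)=\ln N$ for every input $z$.
Consequently, $B(f^{\times t})\le t\log_2N$ for all $t\ge1$.
\end{proposition}
\begin{proof}
For an output $\chi\in\{0,1\}$, a point $v\in e$ and a symbol $i\ne0$, define
\[
Q(v,\text{stop},\chi)=\frac{g(1-\rho)}{jNs},\qquad
Q(v,e,0,\chi)=\frac{g}{jNs'},\qquad
Q(v,e,i,\chi)=\frac1{jN}.
\]
There are $2n$, $2mj$ and $2mjM$ transcripts of these three kinds. Their total mass
is
\[
\frac{2m}N\bigl(g(1-\rho)+g(\rho+j-1)+M\bigr)=1.
\]
On a nonincident input, $W_z/Q=N$ on every possible transcript. On an incident
input, $W_z/Q=Ns/g$ when $v=u$, whether or not Bob stops, and $W_z/Q=Ns'/g$ when
$v\ne u$. Hence
\[
D(W_z\Vert Q)=\ln N+\frac1j\ln\frac sg+\frac{j-1}j\ln\frac{s'}g=\ln N.
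\]
For $t$ independent executions, apply \eqref{eq:radius} with $Q^{\otimes t}$.
\end{proof}

\section{The monochromatic rectangles}\label{sec:rect}

The Steiner system is now fixed. The notation $o(1)$ refers to $M\to\infty$, and it
is uniform over all rectangles, weightings and protocols considered.

\subsection{Weightings}
A \emph{weighting} $\sigma$ assigns a positive number $\sigma_{eu}$ to each type.
We regard it as a measure on inputs by spreading the mass $2\sigma_{eu}$ uniformly
over the inputs of type $(e,u)$. It is \emph{regular} if, for every block $e$,
\begin{equation}\label{eq:regular}
\sum_{u\in e}\sigma_{eu}\le1,\qquad \sigma_{eu}\ge\eps\ \ (u\in e),\qquad
\sum_{u\notin e}\sigma_{eu}\le M,\qquad \sigma_{eu}\le3L\ \ (u\in V\setminus e).
\end{equation}
It is \emph{admissible} if it is regular and
\begin{equation}\label{eq:admissible}
\sum_{e\ni u}\sigma_{eu}\le1\qquad(u\in V).
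\end{equation}

Assume $L\ge2n$. On nonincident types set
\[
w_{eu}=L\quad(u\in V\setminus e),\qquad w_{e\bot}=M-(n-j)L\ge(n-j)L.
\]
Let $w^{(x)}$ be the weighting that extends these values by the constant $x$ on
incident types. Its total mass is $2m(M+jx)$. After normalization, $w^{(s)}$,
$w^{(g)}$ and $w^{(1/j)}$ will be the hard priors for $\RS$, $B$ and $Z$,
respectively. All three are regular, and $w^{(s)}$ is admissible.

For a rectangle $R$, let $\alpha_e$ be \emph{twice} the fraction of Alice's inputs
with block $e$ that are rows of $R$. Let $\beta_u$ be the fraction of Bob's inputs
with point $u$ that are columns of $R$. Then
\[
\sigma(R)=\sum_{e,u}\sigma_{eu}\alpha_e\beta_u.
\]

\subsection{The structure of a rectangle}
A monochromatic rectangle is a \emph{block rectangle} if only one block occurs in
it. It is a \emph{pencil rectangle} if only one point occurs in it and all its
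inputs are incident. Otherwise it is \emph{mixed}.

\begin{lemma}\label{lem:rect}
Let $R$ be a nonempty monochromatic rectangle and $\sigma$ a regular weighting.
\begin{enumerate}
\item[(a)] If $R$ is a block rectangle, then $\sigma(R)\le1$. The same holds if $R$
is a pencil rectangle and $\sigma$ is admissible.
\item[(b)] If $R$ is mixed, its nonincident inputs have mass at most $3/5+o(1)$.
Moreover, $R$ has a \emph{core} $R^\circ$, independent of $\sigma$, with
$\sigma(R\setminus R^\circ)=o(1)$. The core consists of all inputs of $R$ of
certain types, and it is empty, a block rectangle, or a pencil rectangle. If the
core is a block rectangle or $\sigma$ is admissible, then
\[
\sigma(R^\circ)\le1-\tfrac25\eps+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the set of blocks occurring in $R$. For $e\in P$, let $K_e$ be the set
of values $b(e)$ over the columns of $R$, and put $\nu_e=|K_e\setminus\{0\}|$.
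Every table $a$ occurring with $e$ takes the value of $f|_R$ throughout $K_e$.
Since $a$ is balanced, and the nonzero entries of a uniform $b$ are independent,
for $M\ge5$ we have
\begin{equation}\label{eq:ab}
\alpha_e\le2^{1-|K_e|}\le\frac1{|K_e|},\qquad
\frac{\nu_e}M\le\frac{M+1}{2M}\le\frac35,\qquad
\beta_u\le\prod_{e\in P:\,u\notin e}\frac{\nu_e}M.
\end{equation}
If $P=\{e\}$, then
$\sigma(R)\le\alpha_e(\mathbf 1_{0\in K_e}+\nu_e)\le1$. For a pencil rectangle, use
$\alpha_e,\beta_u\le1$ and \eqref{eq:admissible}. This proves (a).

Now let $R$ be mixed, so that $|P|\ge2$. By \eqref{eq:ab},
$\alpha_e\beta_u\le1/M$ on every nonincident type. A type with $u\in V\setminus e$
therefore has mass at most $3/L$. Call $e\in P$ \emph{active} if $\nu_e\le L$. An
inactive block has mass at most $(M+1)2^{1-L}=o(1)$. If no block is active, take
the empty core.

\emph{Exactly one block $e$ is active.} Let $R^\circ$ be the part of $R$ with block
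$e$, and choose $e'\in P\setminus\{e\}$. Both $\bot$ and some point of $e$ lie
outside $e'$. For these two points, the block $e'$ contributes a factor of at most
$3/5$ to the bound on $\beta_u$. The type $(e,\bot)$ thus has mass at most
$\frac35\alpha_e\nu_e\le\frac35$, and
\[
\sigma(R^\circ)\le
\alpha_e\Bigl(\mathbf 1_{0\in K_e}\bigl(1-\tfrac25\eps\bigr)+\tfrac35\nu_e\Bigr)+o(1)
\le1-\tfrac25\eps+o(1).
\]

\emph{At least two blocks are active.} For each $e\in P$, an active block other
than $e$ contributes a factor of at most $1/L$ to the bound on $\beta_\bot$. So
every type $(e,\bot)$ has mass at most $1/L$. The same bound holds for an incident
type whose point lies outside some active block. At most one point $p$ lies in all
active blocks. If no such point occurs in $R$, take the empty core.

Otherwise let $R^\circ$ consist of the incident inputs of $R$ with point $p$. Some
nonincident type $(e,v)$ occurs in $R$: if not, every occurring point would lie in
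all blocks of $P$, and $R$ would be a pencil rectangle. If $p\notin e$, then
$\beta_p\le3/5$. If $p\in e$, then $|K_e|\ge2$ and $\alpha_e\le1/2$. For admissible
$\sigma$ we obtain
$\sigma(R^\circ)\le\max\{3/5,\,1-\eps/2\}\le1-\frac25\eps$.
\end{proof}

\subsection{Product pieces}
For the direct sum we divide each monochromatic rectangle $R$ into \emph{pieces}.
We also define a function $\phi_R\ge1$ on $R$ that is constant on each piece.

A block or pencil rectangle is a single piece, with $\phi_R=1$. The pieces of a
mixed rectangle are its core and the sets of its remaining inputs of each type.
In that case put
\[
\phi_R=\frac1{1-\eps/10}\ \text{ on }R^\circ,\qquad
\phi_R=\frac{10m(n+1)}\eps\ \text{ on }R\setminus R^\circ.
\]
The values of $1/\phi_R$ on the pieces sum to at most one. Each piece is a
rectangle with only one block or only one point. Hence every weighting restricts
to a product measure on each piece.

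Write $\langle\sigma,R\rangle=\sum_{z\in R}\sigma(z)\phi_R(z)$. Since $\phi_R$ is
bounded independently of $M$, Lemma~\ref{lem:rect} gives the following.

\begin{corollary}\label{cor:rect}
For sufficiently large $M$, every admissible $\sigma$ and every monochromatic $R$
satisfy $\sigma(R)\le\langle\sigma,R\rangle\le1$. If $R$ is not a block rectangle,
its nonincident inputs contribute at most $2/3$ to $\langle\sigma,R\rangle$.
\end{corollary}

\begin{proposition}\label{prop:RS}
For sufficiently large $M$, we have $2^{\RS(f)}=2mM+2n$.
\end{proposition}
\begin{proof}
The weighting $w^{(s)}$ is admissible and has total mass $2mM+2n$. This gives the
lower bound. For the upper bound, the nonincident inputs are covered by the $2mM$
rectangles that fix $e$, a nonzero value $b(e)$, and $a(b(e))$. The incident inputs
are covered by the $2n$ pencil rectangles that fix $u$ and $a(0)$.
\end{proof}

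\section{The matching lower bound}\label{sec:lower}

A \emph{labeled protocol} is a fully correct protocol in which every terminal
transcript $\tau$ carries a monochromatic rectangle $R_\tau$ containing all inputs
that can produce $\tau$. Any fully correct protocol can be labeled by its
likelihood supports. Larger labels will be needed in Section~\ref{sec:sum}.

\begin{proposition}\label{prop:lower}
Let $M$ be sufficiently large and let $XY\sim\mu=w^{(g)}/N$. Every labeled protocol
satisfies
\[
I(XY;T)\ge\ln N+\E\ln\phi_{R_T}(XY).
\]
\end{proposition}

Since $\phi_R\ge1$, this and Proposition~\ref{prop:upper} give $B(f)=\log_2N$.

\subsection{Cutting the protocol}
For a node $h$, let $\bar r_h(e)$ be the average of $r_h$ over Alice's inputs with
block $e$. Let $\bar c_h(u)$ be the average of $c_h$ over Bob's inputs with point
$u$. When $\bar c_h(\bot)>0$, we rescale $r_h$ and $c_h$ by reciprocal factors so
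that $\bar c_h(\bot)=1$. We then write
\[
\bar c_h(u)=1+d^h_u\qquad(u\in V).
\]

\begin{lemma}\label{lem:cut}
Let $0<\delta\le1/2$. Every labeled protocol has a refinement with the following
properties.
\begin{enumerate}
\item[(a)] Each original terminal transcript is replaced by copies with the same
label. Their likelihoods are multiples of the original likelihood, with
coefficients summing to one.
\item[(b)] There is a set $\cH$ of nodes that meets every terminating path exactly
once. Each $h\in\cH$ has $\bar c_h(\bot)>0$. Either $\|d^h\|_\infty=\delta$, or $h$
is terminal and $\|d^h\|_\infty<\delta$.
\end{enumerate}
For every block $e$ and every $u\in V$,
\begin{equation}\label{eq:conserve}
\sum_{h\in\cH}\bar r_h(e)=1,\qquad \sum_{h\in\cH}\bar r_h(e)\,d^h_u=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega$ be the closed convex cone of Bob's likelihood vectors with
$|\bar c(u)-\bar c(\bot)|\le\delta\bar c(\bot)$ for all $u\in V$. Its nonzero
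members have $\bar c(\bot)>0$. Call such a member \emph{inner} if all these
inequalities are strict, and a \emph{boundary vector} otherwise. The root vector
is inner, and Alice's messages do not change Bob's vector.

Suppose that Bob splits an inner vector as $c=c_0+c_1$, and that one child lies
outside $\Omega$. Then $c_0,c_1$ are linearly independent. Intersect the cone they
span with $\Omega$. Each of the two extreme rays of this intersection is spanned by
$c_0$, by $c_1$, or by a boundary vector. Let Bob first split $c$ along these two
rays. If a resulting vector is not a multiple of $c_0$ or $c_1$, he then splits it
into such multiples. The original protocol resumes at the corresponding child. By
linear independence, the multiples of each $c_i$ sum to $c_i$.

Apply this operation along every path until the first boundary vector appears.
This gives (a), and termination remains almost sure. Let $\cH$ contain the first
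node of each path that has a boundary vector or is terminal. Then
$\sum_{h\in\cH}r_h(x)c_h(y)=1$ on every input. Averaging over the types $(e,\bot)$
and $(e,u)$ gives \eqref{eq:conserve}.
\end{proof}

By (a), the refinement changes neither side of Proposition~\ref{prop:lower}.

\subsection{Weights at the cut}
Fix $d\in\mathbb R^V$ with $\|d\|_\infty\le\delta\le1/2$. In this subsection write
$c_u=1+d_u$ and $c_\bot=1$. For a weighting $\sigma$ and a block $e$, define
\[
G_e=\sum_{u\in e}c_u\ln\frac{\sigma_{eu}}g,\qquad
J_e=\sum_{u\notin e}w_{eu}c_u\ln\frac{\sigma_{eu}}{w_{eu}},\qquad
\Delta_e=\sum_{u\in V\setminus e}d_u^2.
\]
The block $e$ will contribute $gG_e+J_e$ to the lower bound \eqref{eq:gibbs}.

On nonincident types, our usual choice is
\begin{equation}\label{eq:tilt}
\sigma_{eu}=\frac{w_{eu}c_u}{\hat c_e},\qquad
\hat c_e=\frac1M\sum_{v\notin e}w_{ev}c_v\in[\tfrac12,\tfrac32].
\end{equation}
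It satisfies the last two conditions in \eqref{eq:regular}. For
$x,y\in[\frac12,\frac32]$ we have $x\ln(x/y)-x+y\ge(x-y)^2/3$. Using
$w_{e\bot}\ge(n-j)L$, we obtain
\begin{equation}\label{eq:J}
J_e\ge\frac13\sum_{u\notin e}w_{eu}(c_u-\hat c_e)^2
\ge\frac L3\sum_{u\in V\setminus e}\bigl((c_u-\hat c_e)^2+(1-\hat c_e)^2\bigr)
\ge\frac L6\,\Delta_e.
\end{equation}

For the incident types, put $A=\ln(s/g)$ and $A'=\ln(s'/g)$, so that
$A+(j-1)A'=0$. The linear form that we will dominate is
\begin{equation}\label{eq:lambda}
\lambda_e(d)=A\sum_{u\in e}d_u+\frac{A'-A}{k-1}\sum_{u\in V\setminus e}d_u.
\end{equation}

\begin{lemma}\label{lem:weights}
For every sufficiently small $\delta>0$ there is a constant $C$ with the following
properties. Neither the range of $\delta$ nor $C$ depends on $M$.
\begin{enumerate}
\item[(a)] If $\|d\|_\infty\le\delta$ and a block $e$ is given, then
\eqref{eq:tilt} extends to an admissible weighting with $G_e\ge\lambda_e(d)$.
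\item[(b)] If $\|d\|_\infty=\delta$, then \eqref{eq:tilt} extends to an admissible
weighting with $G_e+C\Delta_e\ge\lambda_e(d)$ for all blocks $e$ simultaneously.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Give weight $1/j$ to the incident types of $e$, and weight $\eps$ to all other
incident types. This is admissible because $j\eps\le1$ and $1/j+(k-1)\eps\le1$.
Now $G_e\ge\ln(1/(jg))>0$, whereas $\lambda_e(d)=O(\delta)$.

(b) Choose $p\in V$ with $|d_p|=\delta$. Give weight $\eps$ to the incident types
of every block missing $p$. Such a block has $\Delta_e\ge\delta^2$, while $G_e$ and
$\lambda_e(d)$ are bounded. Its inequality therefore holds when $C$ is large.

For the $k$ blocks through $p$, we use
\begin{equation}\label{eq:xi}
\sigma_{ep}=s+\xi_e,\qquad
\sigma_{ev}=s'-\frac{\xi_e}{j-1}\quad(v\in e\setminus\{p\}),\qquad
\text{where }\sum_{e\ni p}\xi_e=0,\quad|\xi_e|\le\frac s2.
\end{equation}
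Any such choice is admissible. Indeed, these entries are at least $s/2\ge\eps$, and
they sum to one on each block through $p$ and at the point $p$. A point $v\ne p$
lies in exactly one block through $p$, so its sum is at most
$1-s/2+(k-1)\eps\le1$.

Let $G_e^0$ be the value of $G_e$ at $\xi_e=0$. Thus
$G_e^0=Ad_p+A'\sum_{v\in e\setminus\{p\}}d_v$, and
\[
\eta_e:=\lambda_e(d)-G_e^0
=(A'-A)\Bigl(\frac1{k-1}\sum_{v\in V\setminus e}d_v-\sum_{v\in e\setminus\{p\}}d_v\Bigr).
\]
This expression does not involve $d_p$. Each $v\ne p$ lies in one block through $p$
and outside the other $k-1$. Hence
\begin{equation}\label{eq:eta}
\sum_{e\ni p}\eta_e=0.
\end{equation}

Put $\zeta=\max_{v\in V\setminus\{p\}}|d_v|\le\delta$ and $\kappa=c_p/s-1/s'$. For
small $\delta$,
\[
\kappa\ge\kappa_0:=\tfrac12(1/s-1/s')>0.
\]
The derivative of $G_e$ in $\xi_e$ at zero differs from $\kappa$ by at most
$\zeta/s'$. The second derivative is bounded for $|\xi_e|\le s/2$. So there is a
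constant $C_0$, depending only on the Steiner system, such that
\begin{equation}\label{eq:taylor}
|\eta_e|\le C_0\zeta,\qquad
G_e\ge G_e^0+\kappa\xi_e-C_0\bigl(\zeta|\xi_e|+\xi_e^2\bigr).
\end{equation}
Set $C_1=(C_0+1)/\kappa_0$ and $C_2=C_0(C_1+C_1^2)$. We require $kC_2\delta\le1$
and $C_1\delta\le s/2$.

Let $e_0$ be the block joining $p$ to a point at which $\zeta$ is attained. Define
\[
\kappa\xi_{e_0}=\eta_{e_0}+(k-1)C_2\zeta^2,\qquad
\kappa\xi_e=\eta_e-C_2\zeta^2\quad(e\ni p,\ e\ne e_0).
\]
These numbers sum to zero by \eqref{eq:eta}, and $|\xi_e|\le C_1\zeta\le s/2$. Thus
\eqref{eq:xi} holds, and the error term in \eqref{eq:taylor} is at most
$C_2\zeta^2$. It follows that $G_{e_0}\ge\lambda_{e_0}(d)$. Every other block
through $p$ satisfies $G_e\ge\lambda_e(d)-2C_2\zeta^2$ and $\Delta_e\ge\zeta^2$.
Taking $C\ge2C_2$ completes the proof.
\end{proof}

\subsection{Summing over the cut}
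\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\delta$ and $C$ as in Lemma~\ref{lem:weights}, and assume $L\ge6C$. Refine the
protocol by Lemma~\ref{lem:cut}. For each $h\in\cH$, take $d=d^h$ and choose a
weighting $\sigma^h$ as follows.
\begin{enumerate}
\item[(i)] If $\|d^h\|_\infty=\delta$, use Lemma~\ref{lem:weights}(b).
\item[(ii)] If $\|d^h\|_\infty<\delta$ and the label $R_h$ is a block rectangle,
use Lemma~\ref{lem:weights}(a) for its block.
\item[(iii)] Otherwise use $\frac43w_{eu}$ on nonincident types and $s/9$ on
incident types.
\end{enumerate}
Every terminal transcript $\tau$ at or below $h$ then satisfies
\begin{equation}\label{eq:feasible}
\langle\sigma^h,R_\tau\rangle\le1.
\end{equation}
In cases (i) and (ii) this is Corollary~\ref{cor:rect}. In case (iii) we have
$\tau=h$, and the same corollary, applied to $w^{(s)}$, gives the bound
$\frac43\cdot\frac23+\frac19=1$.

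Write $G_e^h,J_e^h$ for the resulting values of $G_e,J_e$. Whenever
$\bar r_h(e)>0$,
\begin{equation}\label{eq:dominate}
gG_e^h+J_e^h\ge g\lambda_e(d^h).
\end{equation}
In cases (i) and (ii) this follows from Lemma~\ref{lem:weights}, \eqref{eq:J} and
$g<1$. In case (iii), $J_e^h\ge\frac M2\ln\frac43$ and the other terms are bounded,
so it holds for large $M$.

By \eqref{eq:feasible}, we may apply \eqref{eq:gibbs} at every terminal transcript
with $q=\sigma^h\phi_{R_\tau}$. On inputs of type $(e,u)$, the ratio $\sigma^h/\mu$
equals $N\sigma^h_{eu}/w^{(g)}_{eu}$. The probability that the input has this type
and the protocol reaches $h$ is $\frac2Nw^{(g)}_{eu}\bar r_h(e)\bar c_h(u)$.
Therefore
\begin{align}
I(XY;T)-\E\ln\phi_{R_T}(XY)
&\ge\ln N+\frac2N\sum_{e}\sum_{h\in\cH}\bar r_h(e)\bigl(gG_e^h+J_e^h\bigr)
\label{eq:master}\\
&\ge\ln N+\frac{2g}N\sum_e\sum_{h\in\cH}\bar r_h(e)\lambda_e(d^h).\notag
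\end{align}
The last sum is zero by \eqref{eq:conserve}, because $\lambda_e$ is linear.
\end{proof}

\section{Exact direct sum and zero-error communication}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
\emph{Lower bound.} Run a fully correct protocol for $f^{\times t}$ on
$X^tY^t\sim\mu^{\otimes t}$, and let $T$ be its transcript. Let $R_i=R_i(T)$ be the
projection to coordinate $i$ of the likelihood support of $T$. This is a
monochromatic rectangle for $f$. Let $P_i$ be the piece of $R_i$ containing
$X_iY_i$.

Given $T$ and $P_1,\dots,P_t$, the inputs $X^t$ and $Y^t$ are independent. Indeed,
the likelihood of $T$ factors, and $\mu$ is a product measure on each piece. Since
the values of $1/\phi_R$ on the pieces sum to at most one,
\begin{equation}\label{eq:residual}
I(X^t;Y^t\mid T)\le H(P_1,\dots,P_t\mid T)\le\sum_i\E\ln\phi_{R_i}(X_iY_i).
\end{equation}

Put $T_i=(X_{<i},Y_{>i},T)$. As in \cite{BR}, this is the transcript of a one-copy
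protocol. Alice samples and announces $X_{<i}$ and $Y_{>i}$. She privately samples
$X_{>i}$ given $Y_{>i}$, and Bob privately samples $Y_{<i}$ given $X_{<i}$. They
then run the $t$-copy protocol with their real inputs in coordinate $i$. With the
label $R_i$, this is a labeled protocol. Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:onecopy}
I(X_iY_i;T_i)\ge\ln N+\E\ln\phi_{R_i}(X_iY_i).
\end{equation}

By the chain rule and the independence of the copies,
\begin{align*}
I(X^t;T\mid Y^t)&=\sum_iI(X_i;T,X_{<i},Y_{\ne i}\mid Y_i)\ge\sum_iI(X_i;T_i\mid Y_i),\\
I(Y^t;T\mid X^t)&=\sum_iI(Y_i;T,Y_{>i},X_{\ne i}\mid X_i)\ge\sum_iI(Y_i;T_i\mid X_i).
\end{align*}
Now use the general identity
\[
I(XY;T)=I(X;T\mid Y)+I(Y;T\mid X)+I(X;Y)-I(X;Y\mid T),
\]
once for $(X^t,Y^t,T)$ and once for each $(X_i,Y_i,T_i)$. The unconditional
correlation terms cancel, and $I(X_i;Y_i\mid T_i)\ge0$. Thus
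\[
I(X^tY^t;T)\ge\sum_iI(X_iY_i;T_i)-I(X^t;Y^t\mid T)\ge t\ln N,
\]
by \eqref{eq:residual} and \eqref{eq:onecopy}. Together with
Proposition~\ref{prop:upper}, this proves $B(f^{\times t})=t\log_2N$, and hence the
communication lower bound.

\emph{Upper bound.} We use the rejection-sampling lemma of Harsha, Jain, McAllester
and Radhakrishnan \cite{HJMR}. Suppose that both parties know a law $Q'$ on a
finite set, and that the speaker knows a law $P'$ whose divergence from $Q'$ is
$K<\infty$ bits. With public coins, the speaker can convey an exact sample of $P'$
by a prefix-free message of expected length at most $K+2\log_2(K+1)+O(1)$.

Run $t$ copies of the protocol of Section~\ref{sec:upper} in parallel. Apply the
lemma to each of the five joint messages, taking for $Q'$ its conditional law under
$Q^{\otimes t}$ given the earlier messages. The simulation is exact, so it is fully
correct. By the chain rule and Proposition~\ref{prop:upper}, the five expected
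divergences sum to $t\log_2N$ bits on every input. By concavity of the logarithm,
the remaining terms total $O_f(\log(t+1))$.
\end{proof}

\section{Discussion and open problem}

For these functions, private randomness enters in two places. Alice's random choice
of a point treats all incident inputs alike. Bob's occasional refusal to stop hides
which point of Alice's block he holds. Five messages use these two effects
optimally, and neither further rounds nor joint processing of many copies lowers
the worst-prior information cost.

The lower bound depends on the large mass of the nonincident inputs. It makes an
early signal about Bob's point expensive, but it also keeps $B(f)$ close to
$\RS(f)$. The matrix $F$ of \cite{Wun} has no comparable parameter. It remains open
to evaluate $B$ exactly on a family of total Boolean functions for which
$B(f)-\RS(f)$ is unbounded.

\appendix
\section{The exact deterministic value}\label{app:det}

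Assume $j<k<2j$ and put $N'=2m(M+1)$. Announcing $e$, $b(e)$ and $a(b(e))$ is a
deterministic protocol with $N'$ leaves, so $Z(f)\le\log_2N'$. We prove the reverse
inequality under the prior $w^{(1/j)}/N'$.

Write $\|R\|=w^{(1/j)}(R)$, and let $\iota(R)$ be the part of this mass on incident
inputs. With $\psi(x)=x\ln x$, a deterministic protocol has information cost
\[
\ln N'-\frac\Gamma{N'},\qquad\Gamma=\sum_{\text{leaves }R}\psi(\|R\|).
\]
We must show that $\Gamma\le0$.

\subsection{An inequality for one leaf}
Choose $\omega,\gamma>0$ with $\ln(k/j)+\gamma\le\omega\le\ln2-\gamma$. For a point
$p\in V$, define coefficients on the incident types, and a corresponding sum, by
\[
\omega^p_{eu}=
\begin{cases}
\omega,&u=p,\\
-\omega/(j-1),&p\in e,\ u\ne p,\\
2+\ln k,&p\notin e,
\end{cases}
\qquad\quad
\Lambda^p(R)=\frac1j\sum_e\sum_{u\in e}\omega^p_{eu}\alpha_e\beta_u.
\]

\begin{lemma}\label{lem:flat}
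For every $p\in V$ and every monochromatic rectangle $R$,
\[
\psi(\|R\|)\le\Lambda^p(R)-\gamma\,\mathbf 1_{\|R\|>1}+o(1)\,\iota(R).
\]
\end{lemma}
\begin{proof}
\emph{Block rectangles.} Let $e$ be the block. Here $\|R\|\le1$, so it suffices to
prove $\psi(\|R\|)\le\Lambda^p(R)$. This is immediate if $0\notin K_e$ or
$p\notin e$. Otherwise write $\|R\|=\alpha_e(x+y)$, where
$x=\frac1j\sum_{u\in e}\beta_u$ and $0\le y\le\nu_e$. By \eqref{eq:ab} and the
log-sum inequality,
\[
\psi(\|R\|)\le\alpha_e(x+y)\ln\frac{x+y}{1+\nu_e}\le\alpha_e\psi(x).
\]
It remains to check $\psi(x)\le\frac1j\sum_{u\in e}\omega^p_{eu}\beta_u$. By
convexity we may assume that all $\beta_u\in\{0,1\}$. If $\beta_p=1$, the right
side is nonnegative. If $\beta_p=0$, the right side is $-\omega x/(j-1)$ and
$x\le(j-1)/j$. The claim then follows from
$(j-1)\ln\frac j{j-1}\ge\ln2\ge\omega$.

\emph{Pencil rectangles.} We prove the stronger bound
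$\psi(\|R\|)\le\Lambda^p(R)-\gamma\|R\|$. We have $\|R\|\le k/j$, which settles the
case in which the point of $R$ is $p$. Otherwise write $\|R\|=x+y$, where
$x\le1/j$ is the mass on the block joining that point to $p$. Convexity gives
\[
\psi(x+y)\le-x\ln j+y\bigl(1+\ln(k/j)\bigr).
\]
This suffices, because $\ln j\ge\omega+\gamma$ and $\gamma<1$.

\emph{Mixed rectangles.} Suppose first that $\iota(R)\le0.1$. For large $M$,
Lemma~\ref{lem:rect}(b) gives $\iota(R)\le\|R\|\le0.8$. Hence
\[
\psi(\|R\|)\le\max\{\psi(\iota(R)),\psi(0.8)\}\le-\iota(R)\le\Lambda^p(R).
\]
If $\iota(R)>0.1$, an additive error $o(1)$ is permitted. Replacing $R$ by its core
changes $\psi(\|R\|)$ and $\Lambda^p(R)$ by $o(1)$, so the first two cases apply.
When $\|R\|>1$, Lemma~\ref{lem:rect}(b) shows that the core is a pencil rectangle
of mass at least $1-o(1)$. The stronger bound for pencils then supplies the term
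$-\gamma$.
\end{proof}

\subsection{Summing over the leaves}
Fix $\delta<\gamma/(4m\omega)$ small enough for Lemma~\ref{lem:weights}. Suppose
that a deterministic protocol has $\Gamma>0$. Then some leaf has $\|R\|>1$. Label
each leaf by its rectangle, refine the protocol by Lemma~\ref{lem:cut}, and choose
the weightings $\sigma^h$ by rules (i)--(iii) of Section~\ref{sec:lower}.

Property \eqref{eq:feasible} does not involve the prior. We may therefore repeat
the derivation of \eqref{eq:master} for $w^{(1/j)}/N'$. The cost is below $\ln N'$,
and the incident terms are bounded below independently of $M$. By
\eqref{eq:conserve},
\begin{equation}\label{eq:smallJ}
\sum_e\sum_{h\in\cH}\bar r_h(e)J_e^h=O(1),\qquad\text{with all }J_e^h\ge0.
\end{equation}

Assign a point $p_h$ to each $h\in\cH$. In case (i) choose it with
$|d^h_{p_h}|=\delta$, in case (ii) choose it in the block of $R_h$, and in case
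(iii) choose it arbitrarily. If $\bar r_h(e)>0$ and $p_h\notin e$, then
$J_e^h\ge\min\{L\delta^2/6,\frac M2\ln\frac43\}$. So \eqref{eq:smallJ} gives
\begin{equation}\label{eq:missing}
\sum_{h\in\cH}\ \sum_{e\not\ni p_h}\bar r_h(e)=o(1).
\end{equation}

Apply Lemma~\ref{lem:flat} with $p=p_h$ to every terminal copy at or below $h$. Sum
these inequalities with the coefficients from Lemma~\ref{lem:cut}(a). The total
incident mass is $2m$, and some leaf has $\|R\|>1$, so
\[
\Gamma\le\frac2j\sum_{h\in\cH}\sum_e\bar r_h(e)
\sum_{u\in e}\omega^{p_h}_{eu}(1+d^h_u)-\gamma+o(1).
\]
If $p_h\in e$, the coefficients $\omega^{p_h}_{eu}$ sum to zero, and the innermost
sum is at most $2\omega\delta$. The other blocks contribute $o(1)$ by
\eqref{eq:missing}. Hence $\Gamma\le2m\omega\delta-\gamma+o(1)$, which is negative
for large $M$. This contradiction proves $Z(f)=\log_2N'$.

Finally, $s<g<1/j$ gives $\RS(f)<B(f)<Z(f)$. The proof of Theorem~\ref{thm:main} is
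complete.

\begin{thebibliography}{CKLMS90}

\bibitem[BGPW13]{BGPW}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
From information to exact communication. In \emph{Proc. STOC}, 2013.

\bibitem[BM21]{BM}
M.~Braverman and D.~Minzer.
New separations results for external information. In \emph{Proc. STOC}, 2021.

\bibitem[BR14]{BR}
M.~Braverman and A.~Rao.
Information equals amortized communication.
\emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem[BS16]{BS}
M.~Braverman and J.~Schneider.
Information complexity is computable. In \emph{Proc. ICALP}, 2016.
arXiv:1502.02971.

\bibitem[CKLMS90]{CKLMS}
I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi.
Entropy splitting for antiblocking corners and perfect graphs.
\emph{Combinatorica}, 10, 1990.

\bibitem[FHLY19]{FHLY}
Y.~Filmus, H.~Hatami, Y.~Li, and S.~You.
Information complexity of the AND function in the two-party and multi-party
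settings. \emph{Algorithmica}, 81, 2019.

\bibitem[HJMR10]{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
The communication complexity of correlation.
\emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[KKN95]{KKN}
M.~Karchmer, E.~Kushilevitz, and N.~Nisan.
Fractional covers and communication complexity.
\emph{SIAM J. Discrete Math.}, 8, 1995.

\bibitem[MI13]{MI}
N.~Ma and P.~Ishwar.
The infinite-message limit of two-terminal interactive source coding.
\emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[Tya13]{Tya}
H.~Tyagi.
Common information and secret key capacity.
\emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[Wun26]{Wun}
H.~Wunderlich.
A note on exact external information complexity. arXiv:2611.11488, 2026.

\end{thebibliography}
\end{document}
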